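# LOWER ESTIMATES AND CONVERSE THEOREMS FOR THE SUBGRADIENT CALCULUS OF SUMS AND INTERSECTIONS IN $R^n$

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Subgradient calculus, singular subgradients, sum rule, normal cones.

## 1. INTRODUCTION

In 1985, Rockafellar [13] showed that Clarke's subgradients [6] obey a sum rule for arbitrary lower semicontinuous functions on $R^n$, subject to one condition on singular subgradients. Call convex cones $K_1,\dots,K_r$ *positively independent* if $y_1+\dots+y_r=0$ with $y_i\in K_i$ forces every $y_i$ to vanish. If $f=f_1+\dots+f_r$ and the cones $\partial^\infty f_i(\bar x)$ are positively independent, then [13, theorem 8.1]

$$\partial f(\bar x)\subset\sum_i\partial f_i(\bar x),\qquad \partial^\infty f(\bar x)\subset\sum_i\partial^\infty f_i(\bar x).\tag{1.1}$$

For an intersection $C$ of closed sets $C_i$ with positively independent normal cones, this gives

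$$N_C(\bar x)\subset N_{C_1}(\bar x)+\dots+N_{C_r}(\bar x).\tag{1.2}$$

These rules have versions for smaller, nonconvex sets of subgradients [8, 9, 14] and for Banach spaces [4, 9]. They hold with equality under regularity assumptions [14, 15]. In general they are only upper estimates, and [13, remark 8.1] notes that the method of proof seems to give no information about equality.

This paper asks how much more can be deduced from the same data. For two functions the answer is complete. Write $A^\infty$ for the recession cone of a closed convex set $A\subset R^n$, with the convention $\emptyset^\infty=R^n$. We prove in theorem 5.1 that closed convex sets $A,B,S$ are the subgradient sets, at some point, of lower semicontinuous functions $g$, $h$ and their sum if and only if either $A^\infty$ and $B^\infty$ contain a common line, or all of the following hold:

$$A^\infty\cap(-B^\infty)=\{0\}\ \Rightarrow\ S\subset A+B,\tag{1.3}$$

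$$B^\infty\cap S^\infty=\{0\}\ \Rightarrow\ A\subset S-B,\tag{1.4}$$

$$A^\infty\cap S^\infty=\{0\}\ \Rightarrow\ B\subset S-A.\tag{1.5}$$

Here $S-B$ is the set of all differences. Implication (1.3) comes from (1.1). The other two bound $S$ from below, and they come from a subtraction rule proved in Section 3. That rule allows the subtracted function to be discontinuous or to take the value $+\infty$, and it does not require the hypothesis of (1.1).

For $r$ summands we obtain the corresponding result when the subgradient sets are nonempty and those of the summands have linearly independent lineality spaces. This determines exactly which nonempty sets $\partial f_i(\bar x)$ satisfying the hypothesis of (1.1) force equality. For intersections we show that (1.2) can be sharpened, under a weaker hypothesis, to

$$N_C(\bar x)=\sum_i\,[N_C(\bar x)\cap N_{C_i}(\bar x)].\tag{1.6}$$

Under the original hypothesis we find all the cones that can occur as $N_C(\bar x)$.

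The closest earlier work on prescribed data is that of Bartl and Fabian [2], who proved that every nonempty compact convex set of matrices is a generalized Jacobian; see also [3, 5, 7]. The case of theorem 5.1 in which all three sets are nonempty and bounded follows readily from their result and Clarke's calculus. Our concern is with the remaining cases, where singular subgradients come into play.

We use the notation of [13]. Functions take values in $R\cup\{+\infty\}$, are lower semicontinuous, and are finite at the reference point. The distance to a set $C$ is $d_C$, the polar of a cone $K$ is $K^\circ$, and $\operatorname{lin}K=K\cap(-K)$. For $C$ closed, the tangent cone $T_C(\bar x)$ consists of the vectors $v$ such that $d_C(x+tv)/t\to0$ as $x\to\bar x$ in $C$ and $t\downarrow0$. It is closed and convex, and its polar is $N_C(\bar x)$. The latter is also the closed convex hull of the limits of proximal normals at points tending to $\bar x$.

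One has $y\in\partial f(\bar x)$ when $(y,-1)\in N_{\operatorname{epi}f}(\bar x,f(\bar x))$, and $y\in\partial^\infty f(\bar x)$ when $(y,0)$ belongs to that cone. If $\partial f(\bar x)\ne\emptyset$, its recession cone is $\partial^\infty f(\bar x)$. For the indicator of $C$, both sets equal $N_C(\bar x)$.

A vector $y$ is a *proximal subgradient* of $f$ at $x$ if $f(x')\ge f(x)+y\cdot(x'-x)-O(|x'-x|^2)$. Consider proximal subgradients $y^k$ at points $x^k\to\bar x$ with $f(x^k)\to f(\bar x)$. The limits of such $y^k$ form the set $\hat\partial f(\bar x)$, and the limits of $t_ky^k$ with $t_k\downarrow0$ form $\hat\partial^\infty f(\bar x)$. By [13, (1.11)–(1.13)], $N_{\operatorname{epi}f}(\bar x,f(\bar x))$ is the closed convex cone generated by

$$[\hat\partial f(\bar x)\times\{-1\}]\cup[\hat\partial^\infty f(\bar x)\times\{0\}],\tag{1.7}$$

and

$$\partial f(\bar x)=\operatorname{cl}\operatorname{co}[\hat\partial f(\bar x)+\hat\partial^\infty f(\bar x)].\tag{1.8}$$

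## 2. TECHNICAL PRELIMINARIES

Three standard facts will be used without further comment. A linear image of a closed convex cone is closed if the kernel meets the cone only at $0$ [11, theorem 9.1]. The normal cone to a product is the product of the normal cones [13, corollary 2.5.1]. In a convex cone other than a line, any two unit vectors are joined by a $C^\infty$ path of unit vectors of the cone (normalize and reparametrize a polygonal path that avoids $0$).

**PROPOSITION 2.1.** Let $K\subset R^N$ be a closed convex cone, and let $\Lambda:R^N\to R^m$ be linear.

(a) If no nonzero $y$ has $\Lambda^*y\in K$, there is $\lambda>0$ such that every $u\in R^m$ equals $\Lambda v$ for some $v\in K^\circ$ with $|v|\le\lambda|u|$.

(b) If no nonzero $y$ has $\Lambda^*y\in\operatorname{lin}K$, then $\Lambda K^\circ$ has nonempty interior.

*Proof.* The polar of the convex cone $\Lambda K^\circ$ is $\{y\mid\Lambda^*y\in K\}$. In (a) this polar is $\{0\}$, so $\Lambda K^\circ=R^m$. Choosing preimages of the coordinate vectors and their negatives gives $\lambda$. In (b) the polar contains no line, so $\Lambda K^\circ$ lies in no hyperplane. ∎

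**PROPOSITION 2.2.** Let $D$ be closed, $\bar z\in D$ and $\varepsilon>0$. Then $d_D(z+v)\le\varepsilon|v|$ for all $z\in D$ sufficiently near $\bar z$ and all $v\in T_D(\bar z)$ sufficiently near $0$.

*Proof.* Apply the definition of $T_D(\bar z)$ to a finite $(\varepsilon/2)$-net of its unit vectors, and use the fact that $d_D$ has Lipschitz constant 1. ∎

The next result is a one-directional form of the Lyusternik–Graves iteration. For the use of Clarke's tangent cone in solvability results of this kind, compare Aubin [1].

**PROPOSITION 2.3.** Let $D\subset R^N$ be closed, $\bar z\in D$, and $\Lambda:R^N\to R^m$ linear. Suppose no nonzero $y$ has $\Lambda^*y\in\operatorname{lin}N_D(\bar z)$. Then there exist $w\in R^m$, $\theta\in(0,1]$, $\kappa>|w|$ and $\delta>0$ with the following property. If

$$z\in D,\qquad|z-\bar z|\le\delta,\qquad0<t\le\delta,\qquad|\Lambda z+tw|\le\theta t,$$

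then there is $z'\in D$ with $\Lambda z'=0$ and $|z'-z|\le\kappa t$.

*Proof.* By proposition 2.1(b), $\Lambda T_D(\bar z)$ contains a simplex with an interior point $w$. Hence there are $\theta\in(0,1]$ and $\lambda>0$ such that every $u$ with $|u-w|\le2\theta$ equals $\Lambda v$ for some $v\in T_D(\bar z)$ with $|v|\le\lambda$. Choose $\varepsilon\in(0,1]$ with $\varepsilon\lambda\|\Lambda\|\le\theta$.

Put $t_k=2^{-k}t$ and $z^0=z$. Suppose $z^k\in D$ satisfies $|\Lambda z^k+t_kw|\le\theta t_k$. Then $u=-w-\Lambda z^k/t_{k+1}$ is within $2\theta$ of $w$, and the corresponding $v$ gives
$$\Lambda(z^k+t_{k+1}v)=-t_{k+1}w.$$
Proposition 2.2 provides $z^{k+1}\in D$ within $\varepsilon\lambda t_{k+1}$ of $z^k+t_{k+1}v$. Thus
$$|\Lambda z^{k+1}+t_{k+1}w|\le\theta t_{k+1},\qquad|z^{k+1}-z^k|\le2\lambda t_{k+1}.$$
The points stay within $2\lambda t$ of $z$, so proposition 2.2 applies at every step if $\delta$ is small. Their limit is the required $z'$, with any $\kappa>\max\{2\lambda,|w|\}$. ∎

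We also need a way of checking examples. Say that a continuous function $\varphi$ *realizes* a closed convex set $A$ if $\partial\varphi(0)=\hat\partial\varphi(0)=A$. Put

$$e_A(y)=\frac{d_A(y)}{1+|y|}\quad\text{if }A\neq\emptyset,\qquad e_\emptyset(y)=\frac1{1+|y|}.$$

Each $e_A$ is Lipschitz continuous on $R^n$.

**PROPOSITION 2.4.** A continuous function $\varphi$ realizes $A$ if the following hold.

(a) All proximal subgradients of $\varphi$ at $0$ belong to $A$.

(b) $e_A(y^k)\to0$ whenever $y^k$ is a proximal subgradient at $x^k\ne0$ and $x^k\to0$.

(c) $A\subset\hat\partial\varphi(0)$.

*Proof.* Conditions (a) and (b) give $\hat\partial\varphi(0)\subset A$. If $A\neq\emptyset$ and $t_ky^k\to y$ with $t_k\downarrow0$, they also give $t_kd_A(y^k)\to0$, so $y\in A^\infty$. Thus $\hat\partial^\infty\varphi(0)\subset A^\infty$. Now use (c) and (1.8). ∎

The proximal subgradients in our examples are easy to find. For a $C^2$ function there is only the gradient. For the maximum of two $C^2$ functions they form the convex hull of the active gradients. A proximal subgradient of a minimum is a proximal subgradient of each active function.

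## 3. LOWER ESTIMATES FOR SUMS

If $h$ is Lipschitz continuous, one can estimate $\partial g$ by writing $g=(g+h)+(-h)$, a device used in [13, proposition 2.4]. In general this breaks down. The function $-h$ need not be lower semicontinuous, and $g$ cannot be recovered from $g+h$ where $h=+\infty$. Even for continuous $h$ the identity $\partial(-h)=-\partial h$ can fail, as it does for $|x|^{1/2}$ at $0$. Nevertheless the estimate survives.

**THEOREM 3.1.** Let $f=g+h$, where $g$ and $h$ are lower semicontinuous on $R^n$ and finite at $\bar x$. Suppose

$$\partial^\infty f(\bar x)\cap\partial^\infty h(\bar x)=\{0\},\tag{3.1}$$

$$\operatorname{lin}\partial^\infty g(\bar x)\cap\operatorname{lin}\partial^\infty h(\bar x)=\{0\}.\tag{3.2}$$

Then

$$\partial g(\bar x)\subset\partial f(\bar x)-\partial h(\bar x),\qquad\partial^\infty g(\bar x)\subset\partial^\infty f(\bar x)-\partial^\infty h(\bar x).\tag{3.3}$$

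Moreover $h(x)\to h(\bar x)$ whenever $x\to\bar x$ and $g(x)\to g(\bar x)$.

*Remark* 3.1. Mordukhovich, Nam and Yen [10] have a difference rule for Fréchet subgradients. It requires the subtracted function to have a Fréchet subgradient at the point in question. No such assumption is made here, at $\bar x$ or nearby.

*Proof of theorem* 3.1. Take $\bar x=0$ and $g(0)=h(0)=0$. Write $T_f,N_f$ for the tangent and normal cones to $\operatorname{epi}f$ at the origin, and similarly for $g$ and $h$.

By (3.1), proposition 2.1(a) applies to $N_f\times N_h$ and the map $(v,\gamma,v',\gamma')\mapsto v+v'$. Thus every $u\in R^n$ can be written as

$$u=v+v',\qquad(v,\gamma)\in T_f,\quad(v',\gamma')\in T_h,\tag{3.4}$$

with both tangent vectors of norm at most $\lambda|u|$.

By (3.2), proposition 2.3 applies to $\operatorname{epi}g\times\operatorname{epi}h$ and the map $(p,\alpha,q,\beta)\mapsto p-q$. We obtain $w,\theta,\kappa$ such that, for $(p,\alpha)\in\operatorname{epi}g$ and $(q,\beta)\in\operatorname{epi}h$ near the origin and $t>0$ small,

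$$|q-p-tw|\le\theta t\ \Rightarrow\ \exists z\ \text{ with }\ |z-p|\le\kappa t,\quad f(z)\le\alpha+\beta+2\kappa t.\tag{3.5}$$

We first show that $f$ cannot drop sharply near a point unless $g$ does. Put
$$f_\rho(x)=\min\{f(x')\mid|x'-x|\le\rho\},$$
and define $g_\rho$ likewise. Fix $L=2^d\ge8\lambda+1$ with $d$ an integer, and fix $\varepsilon\in(0,1]$ with $16\varepsilon\lambda\kappa\le\theta$. We claim that there is $\delta>0$ such that

$$f_{\rho/2}(x)\le f_\rho(x)+g_{\rho/4}(x)-g_{L\rho}(x)+L\rho\tag{3.6}$$

whenever $\rho>0$ and $|x|,\rho,g(x),f_\rho(x)\le\delta$.

Let $z$ attain $f_\rho(x)$, let $p$ attain $g_{\rho/4}(x)$, and put $t=\rho/(4\kappa)$. The vector $u=p+tw-z$ has norm at most $2\rho$. Decompose it as in (3.4). Proposition 2.2, applied at $(z,f(z))$, gives $z'$ with
$$|z'-z-v|\le2\varepsilon\lambda\rho,\qquad f(z')\le f_\rho(x)+4\lambda\rho.$$
Since $|z'-x|\le(1+4\lambda)\rho\le L\rho$, we have
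$$h(z')\le\beta':=f_\rho(x)-g_{L\rho}(x)+4\lambda\rho.$$
Proposition 2.2, applied at $(z',\beta')\in\operatorname{epi}h$, now gives $q$ with
$$|q-z'-v'|\le2\varepsilon\lambda\rho,\qquad h(q)\le\beta'+4\lambda\rho.$$
Then $|q-p-tw|\le4\varepsilon\lambda\rho\le\theta t$. By (3.5) there is a point within $\rho/4$ of $p$, hence within $\rho/2$ of $x$, at which
$$f\le g_{\rho/4}(x)+\beta'+4\lambda\rho+\rho/2.$$
This gives (3.6). To justify the uses of proposition 2.2 and (3.5), note that $f_\rho(x)$, $g_{\rho/4}(x)$ and $g_{L\rho}(x)$ are at most $\delta$. By lower semicontinuity they are also bounded below by a quantity tending to $0$ with $\delta$. All the epigraph points used are therefore uniformly close to the origin when $\delta$ is small.

Apply (3.6) successively with $\rho_k=2^{-k}\rho$, $k=0,1,\dots$. The numbers $g_{\rho_k}(x)$, defined for all integers $k$, are nondecreasing in $k$ and at most $g(x)$. Hence
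$$\sum_{k\ge0}[g_{\rho_{k+2}}(x)-g_{\rho_{k-d}}(x)]\le(d+2)[g(x)-g_{L\rho}(x)].$$
Also $d+2\le2L$, and $f_{\rho_k}(x)\to f(x)$ by lower semicontinuity. It follows that

$$f(x)\le f_\rho(x)+2L[g(x)-g_{L\rho}(x)+\rho],\tag{3.7}$$

provided that $|x|$, $\rho$, $g(x)$ and the right side of (3.7) are at most $\delta$. The last proviso ensures inductively that $f_{\rho_k}(x)\le\delta$ at every step.

Let $x\to0$ with $x\ne0$ and $g(x)\to0$, and take $\rho=|x|$. Then $f_\rho(x)\le0$ and $g_{L\rho}(x)\to0$, so (3.7) gives $\limsup f(x)\le0$. Thus $f(x)\to0$ and $h(x)\to0$. This proves the last assertion of the theorem.

Next let $a$ be a proximal subgradient of $g$ at $x$, where $(x,g(x))$ is so near the origin that $|x|,g(x),f(x)<\delta$. For small $\rho$ we have $g(x)-g_{L\rho}(x)\le(1+|a|)L\rho$. Hence (3.7) gives

$$f(z)\ge f(x)-4L^2(1+|a|)|z-x|\quad\text{for all }z\text{ near }x.\tag{3.8}$$

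Fix $(v,\gamma,\beta)$ such that

$$(v,\gamma)\in T_f,\qquad(-v,\beta)\in T_h.\tag{3.9}$$

By (3.4) we may write $w=u+u'$ with $(u,\mu)\in T_f$ and $(u',\mu')\in T_h$. Fix $s\in(0,1)$. Suppose $(x,g(x))$ is sufficiently near the origin, depending on $s$. Then so are $(x,f(x))$ and $(x,h(x))$. Below, $t>0$ is sufficiently small, depending on $s,x,a$, while $c_1,c_2,c_3$ are independent of $s,x,a,t$.

Proposition 2.2 gives $z'$ with
$$|z'-x-t(v+su)|\le\theta st/2,\qquad f(z')\le f(x)+t(\gamma+s\mu)+st.$$
Subtracting the proximal inequality for $g$, we get
$$h(z')\le\beta':=h(x)+t(\gamma-a\cdot v)+c_1st(1+|a|).$$
The point $(z',\beta')$ tends to $(x,h(x))$ as $t\downarrow0$. We can therefore use proposition 2.2 again to find $q$ with
$$|q-z'-t(-v+su')|\le\theta st/2,\qquad h(q)\le\beta'+t(\beta+s\mu')+st.$$
Now $|q-x-stw|\le\theta st$. Applying (3.5) with $p=x$, and with $st$ in place of $t$, we find $z$ with
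$$|z-x|\le\kappa st,\qquad f(z)\le f(x)+t(\gamma+\beta-a\cdot v)+c_2st(1+|a|).$$
Comparison with (3.8) yields

$$a\cdot v\le\gamma+\beta+c_3s(1+|a|).\tag{3.10}$$

Pass to limiting and singular limiting proximal subgradients in (3.10), and then let $s\downarrow0$. In view of (1.7), every $(y,\eta)\in N_g$ satisfies
$$y\cdot v+\eta\gamma+\eta\beta\le0\quad\text{for all }(v,\gamma,\beta)\text{ as in (3.9).}$$
The triples in (3.9) form the polar of the convex cone
$$Q=\{(c-b,\eta_1,\eta_2)\mid(c,\eta_1)\in N_f,\ (b,\eta_2)\in N_h\},$$
which is closed by (3.1). Hence $(y,\eta,\eta)\in Q$. The cases $\eta=-1$ and $\eta=0$ give (3.3). ∎

**COROLLARY 3.1.1.** Let $f=f_1+\dots+f_r$, and suppose the subspaces $\operatorname{lin}\partial^\infty f_j(\bar x)$ are linearly independent. Fix $i$. If the cones $-\partial^\infty f(\bar x)$ and $\partial^\infty f_j(\bar x)$, $j\ne i$, are positively independent, then

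$$\partial f_i(\bar x)\subset\partial f(\bar x)-\sum_{j\ne i}\partial f_j(\bar x),\qquad\partial^\infty f_i(\bar x)\subset\partial^\infty f(\bar x)-\sum_{j\ne i}\partial^\infty f_j(\bar x).$$

*Proof.* Take $g=f_i$ and $h=\sum_{j\ne i}f_j$. Rule (1.1) applies to $h$ and gives (3.1). For positively independent cones $K_j$ one has $\operatorname{lin}\sum K_j=\sum\operatorname{lin}K_j$, since $y=\sum y_j$ and $-y=\sum y'_j$ with $y_j,y_j'\in K_j$ force $y'_j=-y_j$. This gives (3.2). Now combine (3.3) with (1.1) for $h$. ∎

## 4. FUNCTIONS WITH PRESCRIBED SUBGRADIENTS

The functions in this section need only be defined near the origin, since a smooth cutoff extends them to $R^n$. We use the slowly growing function

$$\ell(x)=(\log(1/|x|))^{1/4},\qquad|x|\,|\nabla\ell(x)|=\tfrac14\ell(x)^{-3}.\tag{4.1}$$

Products such as $\ell(x)\,w\cdot x$ are given the value $0$ at the origin. The symbols $o$ and $O$ refer to $x\to0$ unless the context indicates otherwise.

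The basic tool is the familiar logarithmic cutoff. The idea of leading a Jacobian along a prescribed path on ever smaller scales also underlies the constructions in [2, 3].

**PROPOSITION 4.1.** Let $F$ be a $C^\infty$ mapping near $z$, let $\Gamma$ be a continuous path of matrices on $[0,1]$ with $\Gamma(0)=\nabla F(z)$, and let $\varepsilon>0$. One can change $F$ by at most $\varepsilon$, inside an arbitrarily small ball about $z$, to a $C^\infty$ mapping $\tilde F$ with
$$\tilde F(z)=F(z),\qquad\nabla\tilde F(z)=\Gamma(1),$$
and with $\nabla\tilde F$ within $\varepsilon$ of the path throughout that ball. If the components of $F$ sum to zero, and so do the rows of each $\Gamma(t)$, the components of $\tilde F$ can be made to sum to zero.

*Proof.* By uniform approximation, preserving the endpoints and any zero-sum condition, we may suppose $\Gamma$ is $C^\infty$. Let $\zeta:R\to[0,1]$ be $C^\infty$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
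$$\vartheta(x)=\zeta\big(\eta\log(\rho/|x-z|)\big),\qquad\tilde F(x)=F(x)+[\Gamma(\vartheta(x))-\Gamma(0)](x-z),$$
with $\vartheta(z)=1$. The change vanishes for $|x-z|\ge\rho$ and has size $O(\rho)$. Moreover
$$\nabla\tilde F(x)=\Gamma(\vartheta(x))+[\nabla F(x)-\nabla F(z)]+O(\eta).$$
Take $\rho$ and $\eta$ small. ∎

**PROPOSITION 4.2.** Let $A$ be closed and convex, and let $a\in A$. Let disjoint closed balls be given, with centers $z^k\to0$ and positive radii at most $|z^k|/2$. There is a function $\varphi$, of class $C^\infty$ away from $0$, with the following properties.

(a) $\varphi(x)=a\cdot x+O(|x|^2)$, and $\varphi(x)=a\cdot x$ at the centers and outside the balls.

(b) $d_A(\nabla\varphi)=o(1)$ and $\nabla\varphi=o(\ell)$.

(c) Every point of $A$ is a cluster point of $\{\nabla\varphi(z^k)\}$.

*Proof.* Take a sequence $a^k\in A$ that clusters at every point of $A$. By inserting enough copies of $a$, arrange that $|a^k|/\ell(z^k)\to0$. Apply proposition 4.1 to $a\cdot x$ in the $k$th ball, with the segment from $a$ to $a^k$ and $\varepsilon=|z^k|^2$. ∎

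We call such a $\varphi$ a *model of $A$, marked at the points $z^k$*. By proposition 2.4 it realizes $A$.

**THEOREM 4.3.** Let $A_0,\dots,A_r\subset R^n$ be nonempty closed convex sets such that, for each $i=0,\dots,r$,

$$\text{if the cones }A_j^\infty,\ j\ne i,\text{ are positively independent, then }-A_i\subset\sum_{j\ne i}A_j.\tag{4.2}$$

Then there are continuous functions $f_0,\dots,f_r$, of class $C^\infty$ away from $0$ and with sum zero, such that $f_i$ realizes $A_i$ and $-f_i$ realizes $-A_i$.

*Proof.* Let $Z$ be the space of matrices $Y$ whose rows $y_0,\dots,y_r\in R^n$ sum to zero, with $|Y|^2=\sum|y_j|^2$. Put
$$M=Z\cap\prod_jA_j,\qquad P=Z\cap\prod_jA_j^\infty,\qquad e(Y)=\max_je_{A_j}(y_j).$$
Hypothesis (4.2) says that for each $i$, either every $a\in A_i$ is the $i$th row of an element of $M$, or $P$ contains a unit matrix whose $i$th row is zero. Here "unit" refers to the norm.

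For $X\in\prod A_j$, a unit matrix $W\in P$ and $s>0$, define $Y(X,W,s)\in Z$ by its rows
$$y_j=x_j+sw_j-|w_j|^2\xi,\qquad\text{where }\xi=x_0+\dots+x_r.$$
Since $x_j+sw_j\in A_j$, we have $d_{A_j}(y_j)\le|w_j||\xi|$. Also $s|w_j|\le|y_j|+|x_j|+|\xi|$. Therefore

$$e(Y(X,W,s))\le c/s,\tag{4.3}$$

where $c$ depends only on a bound for $|X|$. If $w_j=0$, then $y_j=x_j$.

We construct a mapping $F$, whose components sum to zero, with $e(\nabla F)=o(1)$ and with the following property:

$(*)$ Given $i$, $a\in A_i$ and $\varepsilon>0$, for every sufficiently small $z\ne0$ there is a path in $Z$, along which $e\le\varepsilon$, from $\nabla F(z)$ to a matrix with $i$th row $a$.

Suppose first that $M$ has an element $\bar X$, and take $F(x)=\bar Xx$. If $a$ is the $i$th row of an element of $M$, use a segment in $M$. Otherwise choose a unit $W\in P$ with $w_i=0$. Follow the ray $\bar X+sW=Y(\bar X,W,s)$, which lies in $M$, until $s$ is large. Then follow $Y(X,W,s)$ as the $i$th row of $X$ moves along the segment from $\bar x_i$ to $a$. By (4.3), this proves $(*)$.

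Suppose instead that $M=\emptyset$. Then for every $i$ there is a unit $W^i\in P$ with zero $i$th row. These matrices cannot all lie on one line, so the unit matrices in $P$ form a path-connected set. Fix one of them, $\bar W$, and any $\bar X\in\prod A_j$. Take
$$F(x)=Y(\bar X,\bar W,\ell(x))\,x.$$
By (4.1), $\nabla F(z)=Y(\bar X,\bar W,\ell(z))+o(1)$, so $e(\nabla F)=o(1)$. Begin the path with the short segment to $Y(\bar X,\bar W,\ell(z))$. Keeping $s=\ell(z)$, move $W$ to $W^i$ and then move the $i$th row of $X$ to $a$. Again (4.3) proves $(*)$.

Choose pairs $(i_k,a^k)$ with $a^k\in A_{i_k}$ so that, for each $i$, the terms with $i_k=i$ cluster at every point of $A_i$. Choose $z^k$ as in $(*)$ with $\varepsilon=1/k$ and $|z^{k+1}|<|z^k|/4$. Apply proposition 4.1 along the resulting paths, with tolerance $|z^k|^2$, inside the disjoint balls of radius $|z^k|/2$ about $z^k$. Let $f_0,\dots,f_r$ be the components of the altered mapping.

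Conditions (b) and (c) of proposition 2.4 hold for $\pm f_j$ and $\pm A_j$. The total alteration is $O(|x|^2)$. If $M\neq\emptyset$ or $\bar w_j=0$, then $f_j$ is differentiable at $0$ with gradient $\bar x_j\in A_j$. Otherwise $f_j=\ell(x)\bar w_j\cdot x+O(|x|)$, and neither $f_j$ nor $-f_j$ has a proximal subgradient at $0$. Thus (a) holds too. ∎

When two recession cones share a line, a different construction is available. A steep valley in one function can cancel a steep ridge in the other, and only the valley contributes bounded proximal subgradients.

**THEOREM 4.4.** Let $A,B,S\subset R^n$ be nonempty closed convex sets, and suppose $A^\infty$ and $B^\infty$ contain a common line. Then there are continuous functions $g,h$ such that $g$, $h$ and $g+h$ realize $A$, $B$ and $S$.

*Proof.* If $n=1$, then $A=B=R$ and theorem 4.3 applies to $-S,A,B$. Let $n\ge2$. Take a unit vector $\nu\in\operatorname{lin}A^\infty\cap\operatorname{lin}B^\infty$, and put $H=\nu^\perp$. Then $A=(A\cap H)+R\nu$, and likewise for $B$. Choose $a\in A\cap H$, $b\in B\cap H$, $c\in S$, and set
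$$\tau(x)=\ell(x)\,\nu\cdot x,\qquad\omega_0(x)=(c-a-b)\cdot x+|x|^2.$$

There are nonzero points $q^k\to0$ in $H$ with $(c-a-b)\cdot q^k\ge0$. At these points $\tau=0<\omega_0$, whereas $\tau>\omega_0$ at $q^k+|q^k|\nu$ for large $k$. In between lies a point $p^k$ with $\tau(p^k)=\omega_0(p^k)>0$.

Passing to subsequences, take models $\varphi$ of $A\cap H$ marked at the $p^k$, $\psi$ of $B\cap H$ marked at the $q^k$, and $\chi$ of $S$ marked at a third sequence. Give them the linear parts $a,b,c$, and make all the balls disjoint. Then $f=\chi+|x|^2$ realizes $S$. The function $\omega=f-\varphi-\psi$ agrees with $\omega_0$ at $p^k$ and $q^k$, and
$$\omega=O(|x|),\qquad\nabla\omega=o(\ell),\qquad\nabla\tau=\ell\nu+o(1).$$
Define

$$g=\varphi+\min\{\tau+\omega,\ |\tau-\omega|\},\qquad h=\psi+\min\{|\tau|,\ 2\max\{\omega,0\}-\tau\}.\tag{4.4}$$

The two minima equal $\tau+\omega$ and $-\tau$ if $\omega\le0$ or $\tau\le0$. They equal $\omega-\tau$ and $\tau$ if $0\le\tau\le\omega$. They equal $\tau-\omega$ and $2\omega-\tau$ if $0\le\omega\le\tau$. Hence $g+h=f$.

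We check proposition 2.4 for $g$ and $h$. Neither has a proximal subgradient at $0$, because $g(-t\nu)/t$ and $h(t\nu)/t$ tend to $-\infty$ as $t\downarrow0$.

At $x\ne0$, every proximal subgradient of $g$ has the form $y=\nabla\varphi+s(\nu+o(1))$ with $s\in R$. Thus
$$y=a'+s\nu+o(1)(1+|s|)\qquad\text{for some }a'\in A\cap H.$$
Since $a'+s\nu\in A$ and $|s|\le|a'+s\nu|$, it follows that $e_A(y)=o(1)$. The same reasoning applies to $h$, $\psi$ and $B$.

Near $p^k$ we have $g=\varphi+|\tau-\omega|$. For fixed $s$ and large $k$, the vector
$$\nabla\varphi(p^k)+s\,\nabla(\tau-\omega)(p^k)/\ell(p^k)$$
is therefore a proximal subgradient. Hence $\hat\partial g(0)\supset(A\cap H)+R\nu=A$. Near $q^k$ we have $h=\psi+|\tau|$, which gives $\hat\partial h(0)\supset B$ in the same way. ∎

One more construction is needed for empty subgradient sets.

**PROPOSITION 4.5.** Let $A_1,A_2$ be unbounded closed convex sets. There are continuous functions $f_1,f_2$ such that $\pm f_i$ realizes $\pm A_i$ and $f_1+f_2$ realizes $\emptyset$.

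*Proof.* Choose unit vectors $w_i\in A_i^\infty$. If $w_2\neq-w_1$, put
$$\sigma_1=\ell\,(\sin\ell)^2\,w_1\cdot x,\qquad\sigma_2=\ell\,(\cos\ell)^2\,w_2\cdot x.$$
If $w_2=-w_1$, put $\sigma_i=\ell\min\{0,w_i\cdot x\}$. In both cases there are points tending to $0$ at which $\sigma_i$ is smooth and has zero gradient. Let $\varphi_i$ be a model of $A_i$ marked at such points, and put $f_i=\varphi_i+\sigma_i$.

By (4.1), the proximal subgradients of $\pm f_i$ away from $0$ lie within $o(1)$ of $\pm(\nabla\varphi_i+R_+w_i)$. This and the choice of marks give (b) and (c) of proposition 2.4. At $0$, testing along $\pm w_i$ shows that there are no proximal subgradients, except possibly for $-f_i$ in the second case. There $f_i=\varphi_i$ on the half-space $w_i\cdot x\ge0$, so they lie in $-(\nabla\varphi_i(0)+R_+w_i)\subset-A_i$.

In the first case $|\nabla(f_1+f_2)|\to\infty$, because the segment $[w_1,w_2]$ misses $0$. Also the difference quotient at $0$ in the direction $-(w_1+w_2)$ tends to $-\infty$. In the second case
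$$f_1+f_2=\varphi_1+\varphi_2-\ell\,|w_1\cdot x|,$$
whose proximal subgradients have norm $(1+o(1))\ell$ away from $0$ and do not exist at $0$. Either way the sum realizes $\emptyset$. ∎

## 5. CONVERSES OF THE SUM RULE

We can now show that (1.1) and (3.3) account for every relation among the subgradient sets of two functions and their sum. Recall that $\emptyset^\infty=R^n$.

**THEOREM 5.1.** For closed convex sets $A,B,S\subset R^n$, possibly empty, the following are equivalent.

(a) There are lower semicontinuous functions $g,h$, finite at $0$, with $\partial g(0)=A$, $\partial h(0)=B$ and $\partial(g+h)(0)=S$.

(b) Either $A^\infty$ and $B^\infty$ contain a common line, or (1.3), (1.4) and (1.5) all hold.

(c) There are continuous functions $g,h$ such that $g$, $h$ and $g+h$ realize $A$, $B$ and $S$.

*Proof.* Clearly (c) implies (a). Under (a), the three cones of singular subgradients are contained in $A^\infty,B^\infty,S^\infty$. If there is no common line, (3.2) holds. Then (1.3) follows from (1.1), while (1.4) and (1.5) follow from theorem 3.1. Thus (a) implies (b).

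Assume (b). If the sets are all nonempty, use theorem 4.4 when there is a common line. Otherwise apply theorem 4.3 to $(A_0,A_1,A_2)=(-S,A,B)$ and take $g=f_1$, $h=f_2$.

For the other cases let $\tau=\ell\,\nu\cdot x$ with $|\nu|=1$. By proposition 2.4, each of $\tau$, $-\tau$, $2\tau$ and $-|\tau|$ realizes $\emptyset$, and continues to do so when models are added or subtracted.

If all three sets are empty, take $g=h=\tau$. If exactly one is nonempty, let $\varphi$ be a model of it. Take $(g,h)=(\varphi,\tau)$, $(\tau,\varphi)$ or $(\varphi-\tau,\tau)$ according as that set is $A$, $B$ or $S$.

If only $S$ is empty, (b) says that $A$ and $B$ are unbounded, and proposition 4.5 applies.

By symmetry, it remains to treat the case where only $A$ is empty. Then (b) says that $B$ and $S$ are both unbounded, or that $B$ contains a line. In the former event, apply proposition 4.5 to $A_1=S$, $A_2=-B$, and take $g=f_1+f_2$, $h=-f_2$.

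In the latter event choose $\nu\in\operatorname{lin}B^\infty$ and put $H=\nu^\perp$. Let $\psi$ be a model of $B\cap H$ marked at points of $H$, or let $\psi=0$ if $n=1$. Let $\chi$ be a model of $S$. Take $h=\psi+|\tau|$ and $g=\chi-h$. Then $g$ realizes $\emptyset$ and $g+h$ realizes $S$. For $n\ge2$, the function $h$ satisfies (b) and (c) of proposition 2.4 as in theorem 4.4. A proximal subgradient of $h$ at $0$ projects onto $H$ as $\nabla\psi(0)$, so it belongs to $B$. For $n=1$, every real number is a proximal subgradient of $h$ at $0$, and $B=R$. Thus $h$ realizes $B$. ∎

**THEOREM 5.2.** Let $A_1,\dots,A_r,S\subset R^n$ be nonempty closed convex sets, $r\ge2$, and suppose the subspaces $\operatorname{lin}A_i^\infty$, $1\le i\le r$, are linearly independent. Put $A_0=-S$. There exist lower semicontinuous functions $f_i$ with

$$\partial f_i(0)=A_i\quad(i=1,\dots,r),\qquad\partial(f_1+\dots+f_r)(0)=S\tag{5.1}$$

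if and only if (4.2) holds for $i=0,\dots,r$. The functions can then be taken continuous, and $C^\infty$ away from $0$.

*Proof.* Necessity is (1.1) for $i=0$ and corollary 3.1.1 for $i\ge1$. Sufficiency is theorem 4.3, since $f_1+\dots+f_r=-f_0$. ∎

*Remark* 5.1. The assumption on lineality spaces follows from the hypothesis of (1.1), and it is used only for necessity. For $r\ge3$ we do not determine all the possibilities when it fails.

The first corollary shows that the hypothesis of (1.1) cannot be relaxed in terms of nonempty sets $\partial f_i(\bar x)$, except when their sum is the whole space.

**COROLLARY 5.2.1.** Let $A_1,\dots,A_r$ be nonempty closed convex sets whose recession cones are not positively independent. Then (5.1) can be achieved for every closed convex $S\supset A_1+\dots+A_r$, in particular for $S=R^n$.

*Proof.* Condition (4.2) is vacuous for $i=0$, and its conclusion holds for $i\ge1$. Apply theorem 4.3. ∎

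**COROLLARY 5.2.2.** Let $A_1,\dots,A_r$ be nonempty closed convex sets with positively independent recession cones. The equation
$$\partial(f_1+\dots+f_r)(0)=A_1+\dots+A_r$$
holds for all lower semicontinuous $f_i$ with $\partial f_i(0)=A_i$ if and only if there is an index $i$ such that

$$A_j-A_j\subset\operatorname{lin}A_i^\infty\qquad\text{for all }j\ne i.\tag{5.2}$$

*Proof.* Assume (5.2) and (5.1), and put $B=\sum_{j\ne i}A_j$. For $j\neq i$ we have $A_j^\infty\subset\operatorname{lin}A_i^\infty$, so $A_j^\infty=\{0\}$ by independence. Corollary 3.1.1 gives $A_i\subset S-B$, whence $S\neq\emptyset$, and also $A_i^\infty\subset S^\infty$. Therefore
$$A_i+B\subset S+B-B\subset S+\operatorname{lin}A_i^\infty=S.$$
The opposite inclusion is (1.1).

Suppose (5.2) fails for every $i$. It suffices to find a nonempty proper closed convex subset $S$ of $\sum A_j$ that satisfies (4.2) with $A_0=-S$.

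If two sets, say $A_1$ and $A_2$, are unbounded, choose nonzero $w_1\in A_1^\infty$ and $w_2\in A_2^\infty$. For any $y\in\sum A_j$, the set $S=y+R_+w_1+R_+w_2$ makes (4.2) vacuous for all $i\ge1$. Replacing $y$ by $y+w_1$ gives a strictly smaller such set, by independence.

If only $A_1$ is unbounded, any $S=A_1+b$ with $b\in\sum_{j\ge2}A_j$ satisfies (4.2), vacuously so for $i\ge2$. These sets are not all equal, because (5.2) fails for $i=1$.

If all the sets are bounded, at least two are not singletons. Choose $v$ and $\varepsilon>0$ so that $v\cdot y$ varies by at least $\varepsilon$ on each of two of them. Let $\alpha$ be the maximum of $v\cdot y$ on $\sum A_j$, and put
$$S=\Big\{y\in\sum A_j\ \Big|\ v\cdot y\le\alpha-\varepsilon\Big\}.$$
Any $a\in A_i$, added to minimizers of $v\cdot y$ in the other sets, gives a point of $S$. So (4.2) holds. ∎

## 6. NORMAL CONES TO INTERSECTIONS

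Indicator functions are more constrained than general functions, and for them the upper estimate itself can be improved. Throughout this section $r\ge2$.

**THEOREM 6.1.** Let $\bar x\in C=C_1\cap\dots\cap C_r$, where each $C_i\subset R^n$ is closed. Suppose that the subspaces $\operatorname{lin}N_{C_i}(\bar x)$ are linearly independent, and that the cones $L_i=N_C(\bar x)\cap N_{C_i}(\bar x)$ are positively independent. Then
$$N_C(\bar x)=L_1+\dots+L_r.$$

*Remark* 6.1. Both assumptions follow from the hypothesis of (1.2). The second is automatic when $N_C(\bar x)$ is pointed, that is, contains no line.

*Proof of theorem* 6.1. We have $L_i^\circ=\operatorname{cl}[T_C(\bar x)+T_{C_i}(\bar x)]$. Let $x^k\to\bar x$ in $C$ and $t_k\downarrow0$. Then

$$d_{C_i}(x^k+t_kv)=o(t_k)\qquad\text{for all }v\in L_i^\circ.\tag{6.1}$$

Indeed, let $v=v'+v''$ with $v'\in T_C(\bar x)$ and $v''\in T_{C_i}(\bar x)$. Then $x^k+t_kv'$ is within $o(t_k)$ of a point of $C\subset C_i$, from which one can proceed along $v''$. The property passes to the closure.

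Let $\Lambda(x_1,\dots,x_r)=(x_1-x_r,\dots,x_{r-1}-x_r)$. Its adjoint is injective, and its range consists of the $r$-tuples with zero sum. By the first assumption, proposition 2.3 applies to $\prod C_i$ at $(\bar x,\dots,\bar x)$ and provides $w,\theta,\kappa$. By the second assumption and proposition 2.1(a), there are $u_i\in L_i^\circ$ with $\Lambda(u_1,\dots,u_r)=-w$.

Let $v\in\bigcap L_i^\circ$ and $s>0$. By (6.1) there are points
$$x_i^k=x^k+t_k(v+su_i)+o(t_k)\in C_i.$$
They satisfy $\Lambda(x_1^k,\dots,x_r^k)=-st_kw+o(t_k)$. For large $k$, proposition 2.3 gives a point of $C$ within $\kappa st_k$ of $x_1^k$. Hence
$$\limsup_k d_C(x^k+t_kv)/t_k\le s(\kappa+|u_1|).$$
Letting $s\downarrow0$ shows that $v\in T_C(\bar x)$. Taking polars, we get $N_C(\bar x)\subset\operatorname{cl}\sum L_i=\sum L_i$. The opposite inclusion is clear. ∎

**THEOREM 6.2.** Let $K_1,\dots,K_r\subset R^n$ be positively independent closed convex cones. Let $K$ be a closed convex cone, and put $L_i=K\cap K_i$. There exist closed sets $C_i$ containing $0$ with
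$$N_{C_i}(0)=K_i\quad(i=1,\dots,r),\qquad N_{C_1\cap\dots\cap C_r}(0)=K$$
if and only if the following hold.

(a) $K=L_1+\dots+L_r$.

(b) $L_i\ne\{0\}$ whenever $K_i$ is pointed and nonzero.

(c) $K=K_i$ whenever $L_j=\{0\}$ for all $j\ne i$.

*Proof.* Suppose such sets exist, and let $C$ be their intersection. Condition (a) is theorem 6.1.

For (b), suppose $K_i$ is pointed and $L_i=\{0\}$. Then $T_{C_i}(0)$ has nonempty interior and $T_C(0)+T_{C_i}(0)=R^n$. So there is $v\in T_C(0)$ with $-v\in\operatorname{int}T_{C_i}(0)$. By [12, theorem 2], there is $\varepsilon>0$ such that $C_i$ contains the ball of radius $\varepsilon t$ about $x-tv$, for all $x\in C_i$ near $0$ and all small $t>0$. Taking $x=tv+o(t)\in C$, we find that $0\in\operatorname{int}C_i$. Thus $K_i=\{0\}$.

For (c), suppose $L_j=\{0\}$. Let $h$ be the indicator of $C_j$, and $g$ the indicator of the intersection of the other sets. Then (3.1) holds, and (3.2) follows from (1.2) and independence. By the last assertion of theorem 3.1, deleting $C_j$ does not change the intersection near $0$. Deleting the sets with $j\ne i$ one at a time gives (c).

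Conversely, assume (a)–(c). If $n=1$, then (b) and (c) force $L_i=K_i$ for all $i$, and we take $C_i=K_i^\circ$. Let $n\ge2$. We first construct sets $D_i$ with normal cones $L_i$. We then alter them at places that do not affect their intersection.

Put $I=\{i\mid L_i\ne\{0\}\}$ and
$$q_i(t)=t^2[2+\cos(\log t-2\pi i/r)].$$
For each $i$ there are arbitrarily small $t$ with $q_i(t)>q_j(t)$ for all $j\ne i$.

If $i\in I$ and $L_i$ is not a line, choose a $C^\infty$ curve $\nu_i(t)$, $t>0$, of unit vectors in $L_i$. We require that, as $t\downarrow0$, it cluster at every unit vector of $L_i$ and satisfy $t\nu_i'(t)\to0$. To obtain it, string together suitable paths and run each over a sufficiently long interval of $\log t$. Put
$$g_i(x)=\nu_i(|x|)\cdot x-q_i(|x|).$$
If $L_i$ is a line, let $\nu_i$ be a constant unit vector in it, and put $g_i(x)=|\nu_i\cdot x|-q_i(|x|)$. In both cases set $g_i(0)=0$ and $D_i=\{g_i\le0\}$. For $i\notin I$ set $D_i=R^n$. Let $D=\bigcap D_i$.

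At boundary points of $D_i$ near $0$, other than $0$, the function $g_i$ is smooth and its gradient is within $o(1)$ of a unit vector of $L_i$. The proximal normals at $0$ lie in $L_i$, since $D_i\supset L_i^\circ$. Thus $N_{D_i}(0)\subset L_i$, and (1.2) gives $N_D(0)\subset K$.

On the other hand, suppose $d_{D_i}(tv)=o(t)$ with $i\in I$. The slow variation of $\nu_i$ gives $\limsup_{t\downarrow0}\nu_i(t)\cdot v\le0$, and in the case of a line we get $\nu_i\cdot v=0$. Hence $v\in L_i^\circ$. This applies to every vector in $T_{D_i}(0)$ or $T_D(0)$. Together with (a), it proves
$$N_{D_i}(0)=L_i,\qquad N_D(0)=K.$$

If $L_i=K_i$, take $C_i=D_i$. Otherwise (c) provides an index $j\in I$ with $j\ne i$. We claim that there are points $z\in D_i\setminus D_j$ arbitrarily near $0$, lying on the boundary of $D_i$ when $i\in I$.

If $i\notin I$, take $z=t\nu_j(t)$. If $i\in I$, take a small $t$ with $q_i(t)>q_j(t)$. Write $\nu_j(t)=\nu_i(t)\cos\alpha+u\sin\alpha$, where $0\le\alpha\le\pi$ and $u$ is a unit vector orthogonal to $\nu_i(t)$. By independence, $\alpha$ is bounded away from $\pi$. Put
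$$\beta=\arcsin(q_i(t)/t),\qquad z=t[\nu_i(t)\sin\beta+u\cos\beta].$$
Then $g_i(z)=0$, and for small $t$,
$$\nu_j(t)\cdot z=t\sin(\alpha+\beta)\ge t\sin\beta>q_j(t).$$
This proves the claim. If $K_i$ is not pointed, move $z$ slightly, if necessary, into $(\operatorname{int}D_i)\setminus D_j$.

For each $i$ with $L_i\neq K_i$, select such points $z^k\to0$. Surround them by closed balls of radius at most $|z^k|^2$ that miss the corresponding $D_j$. Make all the balls disjoint, including those for different $i$, and keep them inside $D_i$ when $K_i$ is not pointed. Altering each $D_i$ inside its own balls then leaves the intersection equal to $D$. Choose unit vectors $y^k\in K_i$ that cluster at every unit vector of $K_i$.

If $K_i$ is pointed, then $i\in I$ by (b), and $g_i(z^k)=0$. Apply proposition 4.1 to $g_i$ at $z^k$, with tolerance $1/k$, along the polygonal path from $\nabla g_i(z^k)$ through $\nu_i(|z^k|)$ to $y^k$. For large $k$ these paths stay uniformly away from $0$, and they lie within $o(1)$ of $K_i$. Let $C_i$ be the set where the altered function is nonpositive. It has $y^k$ as a proximal normal at $z^k$.

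If $K_i$ is not pointed, choose a unit $\nu\in\operatorname{lin}K_i$ with $\nu\cdot y^k\ge0$. Remove from the $k$th ball the small lens on which both of the functions
$$g^\pm(x)=\pm\nu\cdot(x-z^k)+\rho^2-|x-z^k|^2$$
are positive, where $\rho$ is half the radius. Inside the ball, what remains is $\{g^+\le0\}\cup\{g^-\le0\}$. A proximal normal to this union is a proximal normal to one of its members, so the unit proximal normals are within $O(\rho)$ of $\pm\nu$. Take a point of the lens boundary with $g^+=0<g^-$. Alter $g^+$ near it by proposition 4.1, as above, along the polygonal path through $\nu$ to $y^k$. The segment $[\nu,y^k]$ lies in $K_i$ and has distance at least $1/\sqrt2$ from $0$. Doing this for all large $k$ defines $C_i$.

In either case $C_i$ is closed, and the limits of proximal normals at nonzero points tending to $0$ make up exactly $K_i$. Each altered ball still meets $C_i$, so $d_{C_i}(tv)=O(t^2)$ for $v\in L_i^\circ$. The proximal normals at $0$ therefore still lie in $L_i$. Hence $N_{C_i}(0)=K_i$. ∎

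*Remark* 6.2. Let $K_1$ and $K_2$ be the coordinate axes of $R^2$. Then (1.2) places no restriction on the normal cone to the intersection. Theorem 6.2 shows that exactly eleven cones occur: the two axes, the four quadrants, the four coordinate half-planes, and the whole plane.
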